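\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{hyperref}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corr}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lin}{\mathrm{Lin}}

\title{Universal MMSE Filtering With Constant Regret Below a Critical Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal estimation of an arbitrary bounded signal in bounded i.i.d.\ noise of known distribution. Logarithmic regret and adaptive regret against the best linear filter are known to be achievable, and we ask for which channels the logarithm is necessary. The answer is governed by a critical amplitude $B_*$, the amplitude of the smallest fractional convolution power of the noise. We show that:
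\begin{enumerate}
\item
If the signal amplitude is below $B_*$, a nonlinear filter has \emph{constant} regret. If the noise also has hard edges, as uniform noise does, constant \emph{adaptive} regret is achievable.
\item
The threshold is exact. From $B_*$ onward, every filter has logarithmic adaptive regret. For noise with finite Fisher information, the optimal regret in this range is logarithmic against filters with two or more coefficients, and constant against filters with one.
\end{enumerate}
\end{abstract}

\section{Introduction}
We study universal filtering in the setting of Moon and Weissman \cite{MW}. An arbitrary signal of amplitude at most $B_X$ is observed in bounded additive noise, and each of its components must be estimated as soon as its noisy version arrives. The regret of an algorithm is its expected total squared error, minus that of the best linear filter with $d$ coefficients. Its adaptive regret is its largest regret on a subinterval of the $T$ rounds.

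Regret $O(\log T)$ was obtained in \cite{MW}, and adaptive regret $O(\log T)$ by Garber and Hazan \cite{GH}. The latter describe their bound as tight, but do not prove a lower bound. Tightness is what one would expect from online linear regression, where the adversary can choose data for which the best predictor is linear with an unknown coefficient. In filtering, however, the adversary does not choose the noise, and bounded noise is never Gaussian. Very few signals then make a linear filter optimal. This raises the following question: \emph{for a given noise distribution, when is the logarithm really necessary?}

Uniform noise on $[-1,1]$ gives a first hint. If $B_X<1$, an observation in $[-(1-B_X),1-B_X]$ is equally likely under all signal values. Replacing it by zero keeps the observations unbiased and lowers their variance. Every nonzero linear filter is thereby improved, and the improvement turns out to pay for learning the filter. At $B_X=1$ the trick disappears, and this is also the point at which the signal can be an independent copy of the noise.

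We show that a transition of this kind holds for general bounded noise, and we locate it exactly. Our algorithms differ from those of \cite{MW,GH} in two respects. They use more about the noise distribution than its variance, and they are nonlinear in the current observation. We prove that the second difference is unavoidable. Our main lower bounds apply to all causal algorithms, so they also establish the worst-case tightness stated in \cite{GH}.

\subsection{Related Work}
The closest works are \cite{MW,GH}, from which we take the benchmark and the idea of learning from unbiased estimates of the loss. Such estimates were used for nonlinear predictors in \cite{CSS}. For linear prediction with the square loss, logarithmic lower bounds hold for all algorithms \cite{Vovk,SKF}, and lower bounds on adaptive regret in the experts setting appear in \cite{AKCV}. Predicting from outside the benchmark class is known to help in other problems, for example in logistic regression \cite{Foster}. We know of no earlier constant regret bound, or amplitude threshold, for the filtering problem considered here.

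That optimality of linear estimators is exceptional outside the Gaussian case is a classical theme \cite{KLR}. Akyol, Viswanatha and Rose \cite{AVR} study the \emph{matching condition}: a scalar conditional mean is linear exactly when the characteristic function of the source is a power of that of the noise. They also treat vector sources. Stability versions for Poisson and Gaussian channels, which bound the distance of the source from a matching one, are given in \cite{DFP,BD}. Our key lemma is a stability result of a different form. It bounds the optimal linear \emph{filter}, at a Lipschitz rate, using finitely many test functions.

Our algorithmic tools are online gradient descent \cite{Zink}, interleaving of independent copies \cite{WO}, and the Prod update \cite{CMS} applied to linearized losses, as is done for a related update in \cite{Wint}. The adaptive lower bounds use the trade-off between false alarms and delay in change detection \cite{Lorden}.

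\section{Preliminaries}

\subsection{Online convex optimization}
Let $\K$ be a compact convex set and $\Pi_\K$ the Euclidean projection onto it. We run $d$ interleaved copies of gradient descent, $\theta_{t+d}=\Pi_\K(\theta_t-\eta g_t)$. For $\theta\in\K$ we have $\|\theta_{t+d}-\theta\|^2\le\|\theta_t-\eta g_t-\theta\|^2$. Expanding and summing as in \cite{Zink} gives
\begin{equation}\label{OGD}
\sum_{t=r}^s g_t^\top(\theta_t-\theta)\le\frac1{2\eta}\sum_{t=r}^{r+d-1}\|\theta_t-\theta\|^2+\frac\eta2\sum_{t=r}^s\|g_t\|^2 .
\end{equation}

\subsection{Problem Setting}
The signal $x_t\in[-B_X,B_X]$, $2-d\le t\le T$, is fixed in advance, and $B_X>0$. The observations are $y_t=x_t+n_t$, where the $n_t$ are i.i.d.\ with a known law $\mu$ of mean zero and variance $\sigma^2$. Throughout, the support of $\mu$ is bounded and contains infinitely many points. We write $[-b_-,b_+]$ for its convex hull and $B_N=\max\{b_-,b_+\}$. Let $Y_t=(y_t,\dots,y_{t-d+1})$.

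An algorithm outputs on round $t\in[T]$ an estimate $\hat x_t$, which may be any measurable function of the observations up to time $t$. By convexity, randomization does not help. The regret on an interval $I\subseteq[T]$ is
\[
R_I=\E\sum_{t\in I}(x_t-\hat x_t)^2-\Lin_I,\qquad
\Lin_I=\min_{w\in\R^d}\E\sum_{t\in I}(x_t-w^\top Y_t)^2 .
\]
A filter $w$ loses at least $\sigma^2\|w\|^2$ per round in expectation, so the minimizer has norm at most $B_X/\sigma$. The optimal regret and adaptive regret are
\[
R^*_T=\inf_{\text{algorithm}}\ \sup_x\ R_{[T]},\qquad
AR^*_T=\inf_{\text{algorithm}}\ \sup_x\ \max_{I}R_I .
\]
The letters $c,C$ denote positive constants that may change from line to line. All constants, including those in asymptotic notation, depend only on $\mu$, $d$ and $B_X$. The zero signal shows that $R_T^*\ge0$, and Corollary 2 of \cite{GH} gives
\begin{equation}\label{Known}
R^*_T\le AR^*_T=O(\log T).
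\end{equation}

\subsection{The Critical Amplitude}
The function $M(z)=\E e^{zn}$, $n\sim\mu$, is entire and satisfies $|M(z)|\le e^{B_N|z|}$. It has a zero, since otherwise Hadamard's theorem would give $M(z)=e^{az}$ and the noise would be constant. Fix a zero $\zeta$, necessarily non-real, and let $m$ be its multiplicity.

Let $\Gamma$ be the set of $\gamma>0$ for which some probability law $\mu_\gamma$ has moment generating function $M(s)^\gamma$, $s\in\R$. Letting $s\to\pm\infty$ shows that the support of $\mu_\gamma$ has convex hull $[-\gamma b_-,\gamma b_+]$. Its moment generating function thus extends to an entire function $M_\gamma$, with $M_\gamma'/M_\gamma=\gamma M'/M$. Comparing residues at $\zeta$ shows that $\gamma m$ is an integer. Hence $\Gamma$ has a least element $\gamma_*\le1$, and we define
\[
B_*=\gamma_*B_N .
\]
If $M$ has a simple zero then $B_*=B_N$. This is the case for uniform noise on $[-1,1]$, where $M(z)=\sinh(z)/z$.

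Let $\xi\sim\mu_\gamma$ be independent of $n$ and let $\kappa=\gamma/(1+\gamma)$. Then
$\E[(\xi-\kappa(\xi+n))e^{z(\xi+n)}]=(1-\kappa)M_\gamma'M-\kappa M_\gamma M'=0$ for all $z$. This gives the known matching identity \cite{AVR},
\begin{equation}\label{Match}
\E[\xi\mid\xi+n]=\kappa(\xi+n).
\end{equation}

\subsection{Using Nonlinear Features}
Let $N\sim\mu^{\otimes d}$. We call a locally bounded function $f:\R^d\to\R$ \emph{estimable} if there is a locally bounded $\tilde f$ such that
\[
\E\tilde f(X+N)=X(1)\,\E f(X+N)\qquad\text{for every fixed }X\in[-B_X,B_X]^d .
\]
Define the Appell polynomials $A_k$ by the expansion $e^{zy}/M(z)=\sum_kA_k(y)z^k/k!$ near $z=0$, and put $\nu_k=\E[nA_k(n)]$. Then
\begin{equation}\label{Appell}
\E A_k(x+n)=x^k,\qquad \sum_k\nu_k z^k/k!=M'(z)/M(z).
\end{equation}
Every polynomial $f$ is estimable: expand $X(1)\E f(X+N)$ into monomials and replace each $\prod_jX(j)^{k_j}$ by $\prod_jA_{k_j}(Y(j))$. This uses only finitely many moments of $\mu$.

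For $d=1$, the real and imaginary parts of $y^ie^{\zeta y}$ are estimable too. Indeed, for a complex polynomial $p$,
\[
\E[p(x+n)e^{\zeta(x+n)}]=e^{\zeta x}\sum_{j\ge m}M^{(j)}(\zeta)p^{(j)}(x)/j! .
\]
When $\deg p\ge m$ the sum has degree exactly $\deg p-m$, so it ranges over all polynomials as $p$ varies.

Given a vector $\phi:\R^d\to\R^D$ of estimable features, we define
\[
\hat l_t(\theta)=(\theta^\top\phi(Y_t))^2-2\theta^\top\tilde\phi(Y_t),\qquad
L_t(\theta)=x_t^2+\E\hat l_t(\theta).
\]
The convex function $\hat l_t$ is observable, and the deterministic function $L_t$ equals the true expected loss $\E(x_t-\theta^\top\phi(Y_t))^2$. We write $G$ for an upper bound on $\|\nabla\hat l_t\|$ over $\K$ and over all possible observations.

\section{A Gradient Descent Filter With Constant Regret}
In this section we show that gradient descent over suitable features has constant regret. The step size is of order $1/T$, so the algorithm uses the horizon.

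\begin{algorithm}
\caption{FeatureFilter}
\label{Static}
\begin{algorithmic}[1]
\STATE Input: features $\phi,\tilde\phi$, a ball $\K$, a point $u\in\K$, $\eta>0$.
\STATE Let $\theta_1=\dots=\theta_d=u$.
\FOR{$t=1,\dots,T$}
\STATE predict: $\hat x_t=\theta_t^\top\phi(Y_t)$.
\STATE $\theta_{t+d}\leftarrow\Pi_\K\big(\theta_t-\eta\nabla\hat l_t(\theta_t)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{StaticThm}
\begin{enumerate}
\item If $B_X<B_*$, there are polynomial features, a ball $\K$ and a step size $\eta=\Theta(1/T)$ for which Algorithm \ref{Static} with $u=0$ has $R_{[T]}\le C$ on every signal.
\item If $d=1$, then for every $B_X$ a weighted average of finitely many copies of Algorithm \ref{Static} has $R_{[T]}\le C$ on every signal.
\end{enumerate}
The features, the ball and the number of copies do not depend on $T$.
\end{theorem}

For uniform noise, the same argument gives an explicit bound.

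\begin{corr}\label{UniformCor}
Let $\mu$ be uniform on $[-1,1]$ and $B_X<1$. With suitable inputs, Algorithm \ref{Static} takes $O(d)$ time per round and satisfies
\[
R_{[T]}\le\frac{400\,d^3}{(1-B_X)^3}.
\]
\end{corr}

With step size of order $1/T$, inequality (\ref{OGD}) charges a constant for the gradient noise, and a multiple of $T\|\theta-u\|^2$ for the distance to the comparator $\theta$. We will find a nonlinear comparator that beats the best linear filter by this second amount.

Let $\mathcal P$ be the weakly compact set of laws on $[-B_X,B_X]^d$ whose $d$ marginals coincide. For $\pi\in\mathcal P$, take $X\sim\pi$ independent of $N$, and put
\begin{gather*}
Y=X+N,\qquad S_\pi=\E X(1)^2,\qquad \Sigma_\pi=\E[XX^\top]+\sigma^2\mathbf I,\\
w_\pi=\Sigma_\pi^{-1}\E[X(1)X],\qquad \Delta_\pi=X(1)-w_\pi^\top Y .
\end{gather*}
Thus $w_\pi$ is the optimal linear filter and $\Delta_\pi$ is its error. The vector $w_\pi$ is continuous in $\pi$ and has norm at most $B_X/\sigma$. Since $S_\pi$ is the first coordinate of $\Sigma_\pi w_\pi$,
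\begin{equation}\label{Power}
S_\pi\le\Lambda\|w_\pi\|,\qquad\text{where }\Lambda=dB_X^2+\sigma^2 .
\end{equation}
The next lemma is the main step. It says that unless $w_\pi$ is close to one of finitely many points, its error is correlated with a nonlinear feature.

\begin{lemma}\label{Key}
Suppose that $B_X<B_*$ or $d=1$. There are a finite set $U\subset\R^d$ and a finite vector $\phi$ of estimable features, whose first $d$ coordinates are $Y$, such that
\[
\min_{u\in U}\|w_\pi-u\|\le C\,\big\|\E[\Delta_\pi\phi(Y)]\big\|\qquad\text{for all }\pi\in\mathcal P .
\]
If $B_X<B_*$, we can take $U=\{0\}$ and polynomial features. If $d=1$, we can take linearly independent entire features.
\end{lemma}

\begin{proof}
Let $v=\mathbf e_1-w_\pi$, so that $\Delta_\pi=v^\top Y-N(1)$. For $z\in\mathbb C^d$ let
$F(z)=\E e^{z^\top Y}=\E e^{z^\top X}\prod_jM(z_j)$. Then
\begin{equation}\label{ODE}
\E[\Delta_\pi e^{z^\top Y}]=v^\top\nabla F(z)-\frac{M'(z_1)}{M(z_1)}F(z).
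\end{equation}

\emph{The case $B_X<B_*$.} We first show that if $\Delta_\pi$ is orthogonal to all polynomials in $Y$, then $\pi$ is the point mass $\delta_0$. Since $Y$ is bounded, orthogonality makes (\ref{ODE}) vanish, that is,
\[
M(z_1)\,v^\top\nabla F=M'(z_1)F .
\]
Fix $j\ge2$. The function $F$ vanishes on the hyperplane $z_j=\zeta$. So $F=(z_j-\zeta)^iF_1$, where $i\ge1$ and $F_1$ is entire and not identically zero on the hyperplane. Dividing the identity by $(z_j-\zeta)^{i-1}$ and restricting to the hyperplane gives $iv_jM(z_1)F_1=0$ there. Hence $v_j=0$.

On the real line $z=(s,0,\dots,0)$ the identity now reads $v_1(\log F)'=(\log M)'$. Thus $v_1\ne0$ and $\E e^{sX(1)}=M(s)^\gamma$ with $\gamma=1/v_1-1$. The variance of $X(1)$ is $\gamma\sigma^2$, so $\gamma\ge0$. If $\gamma>0$ then $\gamma\in\Gamma$ and $B_X\ge\gamma B_N\ge B_*$, a contradiction. So $X(1)=0$, and $\pi=\delta_0$ because the marginals coincide.

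Next we treat a neighborhood of $\delta_0$. The series in (\ref{Appell}) has a finite radius of convergence, because $M'/M$ has a pole. We can therefore choose $k\ge1$ with
\[
|\nu_k|\ge2+\sqrt d\,\Lambda B_X^{k-1}.
\]
Let $A(Y)=(A_k(Y(1)),\dots,A_k(Y(d)))$. Then
\[
\E[\Delta_\pi A(Y)]=\E[X(1)A(Y)]-\E[A(Y)Y^\top]w_\pi .
\]
The $j$th coordinate of the first term is $\E[X(1)X(j)^k]$, which is at most $B_X^{k-1}S_\pi$ in absolute value. By (\ref{Power}), that term has norm at most $\sqrt d\Lambda B_X^{k-1}\|w_\pi\|$. The matrix $\E[A(Y)Y^\top]$ is continuous in $\pi$ and equals $\nu_k\mathbf I$ at $\delta_0$. On an open neighborhood $\mathcal O$ of $\delta_0$ it is within $1$ of $\nu_k\mathbf I$ in operator norm, and there
\[
\|\E[\Delta_\pi A(Y)]\|\ge\|w_\pi\| .
\]

By the first part, the open sets $\{\pi:\E[\Delta_\pi f(Y)]\ne0\}$, with $f$ a polynomial, cover the compact set $\mathcal P\setminus\mathcal O$. Let $\phi$ consist of $Y$, $A(Y)$ and the polynomials of a finite subcover. On $\mathcal P\setminus\mathcal O$, the norm $\|\E[\Delta_\pi\phi(Y)]\|$ is bounded away from zero and $w_\pi$ is bounded. This proves the inequality on all of $\mathcal P$.

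\emph{The case $d=1$.} Write $F(z)=\sum_{i\ge1}f_i(z-\zeta)^i$. The coefficients $f_i$ are continuous in $\pi$ and never all zero. By compactness there is a $k$ such that $\mathbf f=(f_1,\dots,f_k)$ satisfies $\|\mathbf f\|\ge c$ for all $\pi$. Let
\[
h_i=\E[\Delta_\pi Y^{i-1}e^{\zeta Y}]/(i-1)!,\qquad 1\le i\le k .
\]
The function $M'/M$ has a simple pole at $\zeta$ with residue $m$. Comparing Taylor coefficients in (\ref{ODE}) therefore gives $\mathbf h=Q\mathbf f$, where $Q$ is lower triangular, has bounded entries, and has diagonal $Q_{ii}=vi-m$. Multiplying by the adjugate of $Q$ yields
\[
\prod_{i=1}^k|vi-m|\le C\|\mathbf h\| .
\]
The points $m/i$ are distinct, so all but the one nearest to $v$ are at distance at least $c$ from $v$. Hence $\min_{i\le k}|v-m/i|\le C\|\mathbf h\|$. We take $U=\{1-m/i:1\le i\le k\}$, and let $\phi$ consist of $y$ and the real and imaginary parts of $y^ie^{\zeta y}$, $0\le i<k$. These are linearly independent because $\zeta$ is not real.
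\end{proof}

From now on we identify $w\in\R^d$ with $(w,0)\in\R^D$. We also write $S_I=\frac1{|I|}\sum_{t\in I}x_t^2$.

\begin{lemma}\label{Surplus}
Take $\phi$ and $U$ from Lemma \ref{Key}. There are a ball $\K\supseteq U$ and a constant $c_0>0$ such that, for every signal and interval $I$, some $\theta_I\in\K$ and $u\in U$ satisfy
\begin{equation}\label{Sur1}
\sum_{t\in I}L_t(\theta_I)\le\Lin_I-c_0|I|\,\|\theta_I-u\|^2+C .
\end{equation}
If $U=\{0\}$, then also
\begin{equation}\label{Sur2}
\sum_{t\in I}L_t(\theta_I)\le\Lin_I-c_0|I|S_I^2+C .
\end{equation}
In all cases,
\begin{equation}\label{LinLow}
\Lin_I\ge|I|\big(S_I-dS_I^2/\sigma^2\big)-C .
\end{equation}
\end{lemma}

\begin{proof}
Extend $(x_t)_{t\in I}$ periodically, and let $\pi$ be the empirical law of its $|I|$ windows of length $d$. Then $\pi\in\mathcal P$ and $S_\pi=S_I$. At most $d-1$ of these windows differ from the true ones. So, for $\theta$ in any fixed ball, $\sum_{t\in I}L_t(\theta)$ is within $C$ of $|I|\,\E(X(1)-\theta^\top\phi(Y))^2$. In particular $\Lin_I\ge|I|\,\E\Delta_\pi^2-C$. This implies (\ref{LinLow}), because
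\[
\E\Delta_\pi^2=S_\pi-\E[X(1)X]^\top\Sigma_\pi^{-1}\E[X(1)X]\ge S_\pi-dS_\pi^2/\sigma^2 .
\]
Let $h=\E[\Delta_\pi\phi(Y)]$, let $\Phi$ bound $\|\phi\|^2$ over all possible observations, and set $\theta_I=w_\pi+h/\Phi$. This point lies in a fixed ball, and
\[
\E(X(1)-\theta_I^\top\phi(Y))^2\le\E\Delta_\pi^2-\|h\|^2/\Phi .
\]
Lemma \ref{Key} gives $\|\theta_I-u\|\le C\|h\|$ for some $u\in U$, which proves (\ref{Sur1}). If $U=\{0\}$, Lemma \ref{Key} and (\ref{Power}) give $S_I\le C\|h\|$, which proves (\ref{Sur2}).
\end{proof}

The theorem and corollary are proved in Appendix \ref{AppUpper}.

\section{An Adaptive Algorithm}
In this section we obtain constant regret on all intervals simultaneously, without knowledge of $T$. Let
\[
\omega(\epsilon)=\min\{\Pr(n\ge b_+-\epsilon),\ \Pr(n\le-b_-+\epsilon)\},
\]
which is positive for $\epsilon>0$. We say that the noise has \emph{hard edges} if $\omega(\epsilon)/\epsilon^2\to\infty$ as $\epsilon\to0$. Uniform and truncated Gaussian noise are examples.

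Define the \emph{overshoot} of an observation by
\[
\psi(y)=\max\{y-b_+,0\}+\min\{y+b_-,0\}.
\]
We append $\psi(y_t)$ to the polynomial features $\phi(Y_t)$ of Lemma \ref{Key}, and we append $\psi(y_t)^2$ to $\tilde\phi(Y_t)$. Call the extended feature vector $\phi^+$ and let $\K^+=\K\times[0,1]$. For this algorithm, $\hat l_t$, $L_t=x_t^2+\E\hat l_t$ and $G$ refer to the extended vectors and to $\K^+$.

\begin{algorithm}
\caption{AlarmFilter}
\label{Adaptive}
\begin{algorithmic}[1]
\STATE Input: $\epsilon>0$, $k\in\mathbb N^+$, $\eta>0$.
\STATE Let $\theta_1=\dots=\theta_d=0$.
\FOR{$t=1,2,\dots$}
\STATE $a_t\leftarrow1$ if an alarm was raised on one of the rounds $t-d,t-2d,\dots,t-kd$, and $a_t\leftarrow0$ otherwise.
\STATE predict: $\hat x_t=a_t\theta_t^\top\phi^+(Y_t)+(1-a_t)\psi(y_t)$.
\STATE $\theta_{t+d}\leftarrow\Pi_{\K^+}\big(\theta_t-\eta a_t\nabla\hat l_t(\theta_t)\big)$.
\STATE Raise an alarm if $|\psi(y_t)|\ge\epsilon$.
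\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{AdaptiveThm}
Let the noise have hard edges and let $B_X<B_*$. There are constants $\epsilon,k,\eta$ for which Algorithm \ref{Adaptive} has $R_I\le C$ on every signal and every interval $I$.
\end{theorem}

\begin{corr}\label{AdaptiveCor}
For noise with hard edges and every $d\ge1$,
\[
AR_T^*=\begin{cases}O(1)&\text{if }B_X<B_*,\\ \Theta(\log T)&\text{if }B_X\ge B_*.\end{cases}
\]
\end{corr}

A constant step size lets gradient descent recover from any past at constant cost. The price is a small charge on each round in which it runs. On an interval where the signal is strong, the margin in (\ref{Sur2}) covers these charges. On an interval where it is weak, the overshoot alone beats every linear filter, with enough to spare to pay for all the alarms. The proof of the theorem is in Appendix \ref{AppUpper}. The second case of the corollary follows from (\ref{Known}) and the next section.

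\section{Lower Bounds}
In this section we show that the threshold $B_*$ cannot be improved. We say that $\mu$ has \emph{finite Fisher information} if it has an absolutely continuous density $f$ on $\R$ with $J=\int f'^2/f<\infty$.

\begin{theorem}\label{LowerThm}
\begin{enumerate}
\item If $B_X\ge B_*$, then $AR_T^*=\Omega(\log T)$.
\item If $B_X\ge B_*$, $d\ge2$ and $\mu$ has finite Fisher information, then $R_T^*=\Omega(\log T)$.
\item If $\mu$ has density proportional to $(1-y^2)^{\alpha-1}$ on $[-1,1]$ with $\alpha>4$, then $AR_T^*=\Omega(\log T)$ for all $B_X$ and $d$.
\item For all $\mu$, $B_X$ and $d$, an algorithm that predicts $w_t^\top Y_t$, with $w_t$ determined by the observations before time $t$, has regret $\Omega(\log T)$ on some signal.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{StaticThm} and (\ref{Known}), this determines the optimal regret for smooth noise.

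\begin{corr}
For noise with finite Fisher information,
\[
R_T^*=\begin{cases}O(1)&\text{if }B_X<B_*\text{ or }d=1,\\ \Theta(\log T)&\text{otherwise.}\end{cases}
\]
\end{corr}

At the critical amplitude the signal can be an i.i.d.\ sequence $\xi_t\sim\mu_{\gamma_*}$, and by (\ref{Match}) nonlinearity then gains nothing. The algorithm must still watch for changes, which gives part 1. With two coefficients the adversary can add a faint echo, $x_t\approx\xi_t+a\xi_{t-1}$. The gain from nonlinearity is of smaller order than $a^2$, while the cost of learning $a$ is of order $1/t$ on round $t$. This gives part 2. Part 3 shows that Theorem \ref{AdaptiveThm} needs a condition on the edges. Part 4 shows that algorithms of the form used in \cite{MW,GH} never have constant regret. The proofs are in Appendix \ref{AppLower}.

Some cases remain open. We have not determined the adaptive regret below $B_*$ for all edge shapes, for example for $2\le\alpha\le4$ in the family of part 3. Nor have we determined the regret for $B_X\ge B_*$ and $d\ge2$ when the Fisher information is infinite. Apart from Corollary \ref{UniformCor}, the constants in our upper bounds come from compactness and are not explicit.

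\appendix

\section{Proof of Theorems \ref{StaticThm}, \ref{AdaptiveThm}}\label{AppUpper}

\begin{proof}[Proof of Theorem \ref{StaticThm}]
Take $\phi,U,\K,c_0$ from Lemma \ref{Surplus} and let $\eta=d/(2c_0T)$. The iterate $\theta_t$ depends only on the noise up to time $t-d$, so it is independent of $Y_t$. Given $\theta_t$, the expected loss on round $t$ is thus $L_t(\theta_t)$ and the expected gradient is $\nabla L_t(\theta_t)$. By convexity and (\ref{OGD}), for every fixed $\theta\in\K$,
\begin{equation}\label{Basic}
\E\sum_{t=1}^TL_t(\theta_t)\le\sum_{t=1}^TL_t(\theta)+c_0T\|\theta-u\|^2+\frac{dG^2}{4c_0}.
\end{equation}
Take $\theta=\theta_{[T]}$. By (\ref{Sur1}), for each signal there is a starting point $u\in U$ whose copy of the algorithm has regret at most $C$. When $B_X<B_*$ we have $U=\{0\}$, and part 1 follows.

For part 2, we combine the copies at constant cost. A nontrivial combination of the features is a nonzero entire function. It cannot vanish on a translate of the support of $\mu$, which is bounded and infinite. By compactness there is a $\lambda>0$ with $\E[\phi(x+n)\phi(x+n)^\top]\succeq\lambda\mathbf I$ for all $|x|\le B_X$. Hence
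\begin{equation}\label{Strong}
L_t(\theta)-L_t(\theta')\le\nabla L_t(\theta)^\top(\theta-\theta')-\lambda\|\theta-\theta'\|^2 .
\end{equation}
Let $\theta_t^u$ be the iterate of the copy started at $u$. Start from uniform weights $p_1^u$, predict with $\bar\theta_t=\sum_up_t^u\theta_t^u$, and update
\[
p_{t+1}^u=p_t^u(1+\eta'r_t^u),\qquad r_t^u=\nabla\hat l_t(\bar\theta_t)^\top(\bar\theta_t-\theta_t^u),
\]
where $\eta'=\min\{\lambda/G^2,\,1/(2G\,\mathrm{diam}\,\K)\}$. Since $\sum_up_t^ur_t^u=0$ and $|\eta'r_t^u|\le1/2$, the weights remain a probability vector. From $p_{T+1}^u\le1$ and $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get
\[
\sum_tr_t^u\le\frac{\ln|U|}{\eta'}+\lambda\sum_t\|\bar\theta_t-\theta_t^u\|^2 .
\]
Taking expectations and using (\ref{Strong}) gives $\E\sum_t\big(L_t(\bar\theta_t)-L_t(\theta_t^u)\big)\le\ln|U|/\eta'$ for every $u\in U$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{UniformCor}]
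Let $z_t=y_t\mathbf 1\{|y_t|>1-B_X\}$ and $c_0=(1-B_X)^3/3$. The density of $y_t$ equals $1/2$ on $[-(1-B_X),1-B_X]$, so $z_t$ has mean $x_t$ and variance $1/3-c_0$. Take
\[
\phi(Y_t)=(z_t,\dots,z_{t-d+1}),\qquad\tilde\phi(Y_t)=z_t\phi(Y_t)-(1/3-c_0)\mathbf e_1 .
\]
These features are estimable, and $L_t(w)=\E(x_t-w^\top Y_t)^2-c_0\|w\|^2$. Let $\K$ be the ball of radius $\sqrt3$ around the origin, which contains the best linear filter. Since $|z_t|\le2$, we can take $G=23d$. With $u=0$ and $\eta=d/(2c_0T)$, inequality (\ref{Basic}) bounds the regret by $dG^2/(4c_0)\le400d^3/(1-B_X)^3$.
\end{proof}

For Theorem \ref{AdaptiveThm} we first record what the overshoot gains. Let $q(x)=\E\psi(x+n)^2$. From the definitions, $\psi(x+n)$ lies between $0$ and $x$, and
\begin{equation}\label{Alarm}
\Pr(|\psi(x+n)|\ge\epsilon)\ge\omega(\epsilon)\qquad\text{whenever }|x|\ge2\epsilon .
\end{equation}

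\begin{claim}\label{Weak}
If the noise has hard edges, there is an $S_0>0$ such that $S_I\le S_0$ implies $\sum_{t\in I}q(x_t)\ge2d|I|S_I^2/\sigma^2$.
\end{claim}

\begin{proof}
Let $K=2d/\sigma^2$. By (\ref{Alarm}), $q(x)\ge x^2\omega(|x|/2)/4$. This is at least $Kx^4$ for small $|x|$, and $\omega$ is nondecreasing. So $q(x)\ge\min\{Kx^4,c_1x^2\}$ for some $c_1>0$. Let $S_0=c_1/(2K)$. For $0\le S\le S_0$, both terms of the minimum are at least $2KSx^2-KS^2$. Take $S=S_I$ and sum over $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{AdaptiveThm}]
Choose
\[
\delta=c_0S_0^2,\qquad\epsilon^2=\frac{\delta}{12},\qquad k=\Big\lceil\frac{3B_X^2}{\delta\,\omega(\epsilon)}\Big\rceil,\qquad\eta=\frac{\epsilon^2}{kG^2}.
\]
We have $x_t\psi(y_t)\ge\psi(y_t)^2$, and the last coordinate of every $\theta\in\K^+$ is nonnegative. Therefore $L_t(\theta)\ge\E(x_t-\theta^\top\phi^+(Y_t))^2$, with equality when that coordinate is zero. On rounds with $a_t=0$ the algorithm predicts with $\theta^0=(0,1)$, and $L_t(\theta^0)=x_t^2-q(x_t)$.

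The pair $(a_t,\theta_t)$ is independent of $Y_t$. Applying (\ref{OGD}) with $g_t=a_t\nabla\hat l_t(\theta_t)$ gives, for every fixed $\theta\in\K^+$,
\begin{equation}\label{Master}
\E\sum_{t\in I}(x_t-\hat x_t)^2\le\E\sum_{t\in I}\Big(a_tL_t(\theta)+(1-a_t)L_t(\theta^0)+\frac{\epsilon^2}{2k}a_t\Big)+C .
\end{equation}

\emph{Suppose $S_I\le S_0$.} Each alarm activates $k$ rounds, and alarms raised before $I$ affect only its first $kd$ rounds. By Markov's inequality,
\[
\E\sum_{t\in I}a_t\le kd+k\epsilon^{-2}\sum_{t\in I}q(x_t).
\]
With $\theta=\theta^0$, the right side of (\ref{Master}) is thus at most $|I|S_I-\frac12\sum_{t\in I}q(x_t)+C$. By Claim \ref{Weak} and (\ref{LinLow}), this is at most $\Lin_I+C$.

\emph{Suppose $S_I>S_0$.} Take $\theta=(\theta_I,0)$. Using $L_t(\theta)\ge0$ and (\ref{Sur2}) in (\ref{Master}) gives
\[
R_I\le-\delta|I|+\E\sum_{t\in I}(1-a_t)x_t^2+\frac\delta3|I|+C .
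\]
Consider the rounds of $I$ that have $a_t=0$ and raise an alarm. Two of them that are congruent modulo $d$ are more than $kd$ apart, so there are at most $|I|/k+d$ of them. Since $a_t$ is independent of $y_t$, (\ref{Alarm}) yields
\[
\E\sum_{t\in I}(1-a_t)x_t^2\le4\epsilon^2|I|+\frac{B_X^2}{\omega(\epsilon)}\Big(\frac{|I|}k+d\Big)\le\frac{2\delta}3|I|+C .
\]
Hence $R_I\le C$ in this case too.
\end{proof}

\section{Proof of Theorem \ref{LowerThm}}\label{AppLower}
We draw the signal at random, independently of the noise. The worst-case regret on an interval is at least the resulting expected excess loss over any fixed linear filter. We take $T$ large, and in parts 1--3 we assume $|\hat x_t|\le B_X$, since clipping only lowers the loss. We write $\gamma=\gamma_*$ and $\kappa=\gamma/(1+\gamma)$.

\begin{proof}[Proof of part 1]
Let an algorithm have worst-case adaptive regret $\rho$. We may assume $\rho\le\log T$. Under $P_0$, let the $x_t$ be i.i.d.\ with law $\mu_\gamma$, which is allowed because $B_X\ge B_*$. By (\ref{Match}), the conditional mean of $x_t$ given the observations is $\kappa y_t$. Hence $\sum_{t=1}^T\E_0(\hat x_t-\kappa y_t)^2\le\rho$. Let $k=\lfloor\frac12\log_2T\rfloor$. Some interval $I$ of length $k$ contributes at most $2k\rho/T$ to this sum.

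The $m$-fold convolution of $\mu_\gamma$ is the $\gamma m$-fold convolution of $\mu$, so $\mu_\gamma$ has infinite support. For small $c>0$, the law $\mu'$ with density $1+c(x^2-\gamma\sigma^2)$ relative to $\mu_\gamma$ therefore has second moment $S\ne\gamma\sigma^2$, and $\mu'\le2\mu_\gamma$. Define $P_1$ by using $\mu'$ in place of $\mu_\gamma$ on $I$. Then $P_1\le2^kP_0$, so
\[
\sum_{t\in I}\E_1(\hat x_t-\kappa y_t)^2\le2k\rho/\sqrt T .
\]
Under $P_1$, the coefficient $S/(S+\sigma^2)\ne\kappa$ beats $\kappa$ by a positive constant on each round of $I$. By the Cauchy--Schwarz inequality,
\[
\rho\ge ck-C\sum_{t\in I}\E_1|\hat x_t-\kappa y_t|\ge ck-o(1).\qedhere
\]
\end{proof}

For part 2 we use the Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and the following standard facts. The distance $H$ bounds the total variation distance and does not increase under maps. Its square is subadditive over products. For two joint laws with a common first marginal, $H^2$ is the average of $H^2$ between the conditional laws. If $J<\infty$, then $f\le\sqrt J$, and shifting $\mu$ by $s$ moves it by at most $\sqrt J|s|/2$ in $H$.

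\begin{claim}\label{Hell}
Let $P,Q$ be two laws of a pair $(V,W)$, with $|V|\le K$ under both and $\E_Q[V\mid W]=0$. Then $\beta(W)=\E_P[V\mid W]$ satisfies $\|\beta\|_{L^2(P)}\le3KH(P,Q)$.
\end{claim}

\begin{proof}
Take a version with $|\beta|\le K$ everywhere. Let $p,q$ be densities of $P,Q$, and write $H=H(P,Q)$. By the Cauchy--Schwarz and triangle inequalities,
\[
\|\beta\|_{L^2(P)}^2=\int V\beta\,(p-q)\le KH\,\|\beta(\sqrt p+\sqrt q)\|_2\le KH\big(2\|\beta\|_{L^2(P)}+KH\big).
\]
Solving the quadratic inequality proves the claim.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\epsilon=T^{-1/(2+\gamma)}$ and let $\xi_t$ be i.i.d.\ with law $\mu_\gamma$. For $|a|\le\epsilon$, define a signal and a linear comparator by
\[
x_t=\xi_t+a(1-\chi_t)\xi_{t-1},\qquad \bar x_t^a=\kappa y_t+\kappa(1-\kappa)a\,y_{t-1},
\]
where $\chi_t=\mathbf 1\{|\xi_t|>(1-\epsilon)B_X\}$. Then $|x_t|\le B_X$. Since $B_X\ge\gamma b_+$, Markov's inequality gives
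\[
\Pr(\xi_t>(1-\epsilon)B_X)\le e^{B_X}\E e^{(\xi_t-\gamma b_+)/\epsilon}
=e^{B_X}\big(\E e^{(n-b_+)/\epsilon}\big)^\gamma\le e^{B_X}(\epsilon\sqrt J)^\gamma .
\]
The lower tail is handled in the same way, so $\E\chi_t\le C\epsilon^\gamma$.

\emph{Nonlinearity gains little.} Fix $a$, and let $\beta_t$ be the conditional mean of $x_t-\bar x_t^a$ given the observations up to time $t$. We show that $\E\beta_t^2\le C\epsilon^{2+\gamma}$. With $z_t=y_t-a\xi_{t-1}=\xi_t+n_t-a\chi_t\xi_{t-1}$, we have
\[
x_t-\bar x_t^a=(\xi_t-\kappa z_t)+(1-\kappa)a\,(\xi_{t-1}-\kappa y_{t-1})-a\chi_t\xi_{t-1}.
\]
We bound the second moment of the conditional mean of each term. Conditioning on more information can only increase it. Let $\mathcal F_t$ be generated by the $\xi$'s and $n$'s up to time $t$.
\begin{itemize}
\item For the first term, condition on $\mathcal F_{t-1}$ and $z_t$. Given $\mathcal F_{t-1}$, the squared Hellinger distance between the laws of $(\xi_t,z_t)$ and $(\xi_t,\xi_t+n_t)$ is at most $C\epsilon^2\E\chi_t$. Claim \ref{Hell} and (\ref{Match}) give the bound $C\epsilon^{2+\gamma}$.
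\item For the second term, condition on $\mathcal F_{t-2}$, $y_{t-1}$ and $y_t$. Given $\mathcal F_{t-2}$, the law of $(\xi_{t-1},\xi_t,y_{t-1},y_t)$ is within $C\epsilon$ in $H$ of its law for $a=0$. Under the latter, $\xi_{t-1}-\kappa y_{t-1}$ has conditional mean zero. Claim \ref{Hell} gives the bound $Ca^2\epsilon^2\le C\epsilon^{2+\gamma}$.
\item The third term itself has second moment at most $C\epsilon^{2+\gamma}$.
\end{itemize}
Let $D_t(a)=\E(\hat x_t-\bar x_t^a)^2$, computed under the parameter $a$. It follows that
\begin{align}
\E(x_t-\hat x_t)^2-\E(x_t-\bar x_t^a)^2&=D_t(a)-2\E[(\hat x_t-\bar x_t^a)\beta_t]\nonumber\\
&\ge\tfrac12D_t(a)-C\epsilon^{2+\gamma}.\label{Excess}
\end{align}

\emph{Learning the echo is costly.} Let $P_a$ be the law of the observations up to time $t$. Conditioning on all the $\xi$'s gives $H^2(P_a,P_{a'})\le Ct(a-a')^2$. So there is a constant $c_2$ such that, for $\tau=c_2/\sqrt t$, the laws $P_a$ and $P_{a+\tau}$ are within $1/4$ in total variation. Also, $y_{t-1}$ has density at most $\sqrt J$, so $|y_{t-1}|\ge1/(8\sqrt J)$ with $P_a$-probability at least $3/4$. Hence, for $t\ge c_2^2/\epsilon^2$ and $a\in[-\epsilon,0]$,
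\[
D_t(a)+D_t(a+\tau)\ge\frac{\kappa^2(1-\kappa)^2\tau^2}2\int y_{t-1}^2\,\min\{dP_a,dP_{a+\tau}\}\ge\frac ct .
\]
Integrating over $a\in[-\epsilon,0]$ shows that the average of $D_t$ over $[-\epsilon,\epsilon]$ is at least $c/t$. We average (\ref{Excess}) over $a$ and sum over $t$. Since $T\epsilon^{2+\gamma}=1$, this gives
\[
R_T^*\ge c\sum_{c_2^2/\epsilon^2\le t\le T}\frac1t-C\ge\frac{c\gamma}{2+\gamma}\log T-C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 3]
Again let the worst-case adaptive regret be $\rho\le\log T$. Let $\epsilon=T^{-1/8}$ and $k=\lfloor c_3\epsilon^{-4}\log T\rfloor$, for a small constant $c_3$. Under $P_0$ the signal is zero, so $\E_0\sum_t\hat x_t^2\le\rho$. Hence there is an interval $I$ of length $k$ for which the event $\mathcal E=\{\sum_{t\in I}\hat x_t^2>1\}$ has $P_0(\mathcal E)\le2k\rho/T\le T^{-1/3}$.

Under $P_1$, let $x_t=\pm\epsilon$ with independent fair signs on $I$, and $x_t=0$ elsewhere. Let $f$ be the noise density. On $I$, the density of $y_t$ and the conditional mean of $x_t$ are
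\[
g(y)=\frac{f(y-\epsilon)+f(y+\epsilon)}2,\qquad\beta(y)=\epsilon\,\frac{f(y-\epsilon)-f(y+\epsilon)}{2g(y)} .
\]
Let $V=[-1+2\epsilon,1-2\epsilon]$. On $V$ we have $c\le g/f\le C$, and Taylor's theorem gives
\[
\Big|\frac{g(y)}{f(y)}-1\Big|\le\frac{C\epsilon^2}{(1-|y|)^2},\qquad|\beta(y)|\le\frac{C\epsilon^2}{1-|y|}.
\]
Outside $V$, both densities have mass at most $C\epsilon^\alpha$, and $|\beta|\le\epsilon$. Since $\alpha>4$, the function $f(y)(1-|y|)^{-4}$ is integrable on $(-1,1)$. Therefore
\[
\int_Vg^2/f\le1+C\epsilon^4,\qquad\int\beta^4g\le C\epsilon^8 .
\]
Split according to whether all observations in $I$ lie in $V$. The Cauchy--Schwarz inequality gives
\[
P_1(\mathcal E)\le Ck\epsilon^\alpha+\sqrt{P_0(\mathcal E)(1+C\epsilon^4)^k}=o(1)
\]
when $c_3$ is small. The variable $Z=\sum_{t\in I}\beta(y_t)^2$ satisfies $\|Z\|_{L^2(P_1)}\le Ck\epsilon^4$. So the gain of the algorithm over the zero estimate on $I$ is
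\[
\E_1\sum_{t\in I}\big(2\hat x_t\beta(y_t)-\hat x_t^2\big)\le2\E_1\sqrt Z+\E_1[Z\mathbf 1_{\mathcal E}]=o(k\epsilon^4).
\]
The linear estimate $\epsilon^2y_t/(\epsilon^2+\sigma^2)$ gains $k\epsilon^4/(\epsilon^2+\sigma^2)$. Hence $\rho=\Omega(k\epsilon^4)=\Omega(\log T)$.
\end{proof}

\begin{proof}[Proof of part 4]
For $a\in[1/4,3/4]$, let the $x_t$ be i.i.d., equal to each of $\pm B_X$ with probability $a/2$ and to $0$ otherwise. Let $w(a)=aB_X^2/(aB_X^2+\sigma^2)$. The pair $(x_t,y_t)$ has mean zero and is independent of the past. So the expected excess loss on round $t$ over the estimate $w(a)y_t$ is at least $\sigma^2D_t(a)$, where now $D_t(a)=\E(w_t(1)-w(a))^2$.

The laws of the past under $a$ and $a'$ satisfy $H^2\le Ct(a-a')^2$, and $w'(a)\ge c$. For $\tau=c_4/\sqrt t$ with a small constant $c_4\le1/4$, and for $a\in[1/4,1/2]$, the two-point argument of part 2 gives $D_t(a)+D_t(a+\tau)\ge c/t$. Averaging over $a$ and summing over $t$ gives regret $\Omega(\log T)$.
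\end{proof}

\end{document}
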